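# How Often Can Machines Name the True Probabilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine forecasts an unknown stationary ergodic process and wins a round only if its forecast equals the true conditional probability. It knows a countable set $D$ of positive probability vectors that contains the true ones. We prove that the best long-run winning rate it can guarantee is exactly $1/r$, where $r$ is the Cantor–Bendixson rank of $D$ in the Funk topology of its convex hull. With two outcomes this is the ordinary rank, so rational probabilities allow no positive guarantee. With three outcomes, the rational points of a circle allow rate one, and adding a single point lowers the rate to zero. We also determine all guarantees that can be given value by value, and the sets $D$ for which one true probability can be identified in the limit.

## 1. Introduction

Kim (2024) studies a game in which Nature and a machine each choose a probability, and the machine wins the round when the two coincide. Because a machine can output only countably many numbers, that paper takes the true probabilities to range over a countable set. It argues that learning them needs an assumption such as stationarity or ergodicity. Suppose that we grant the machine all of this. What fraction of the rounds can it then be sure to win?

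Two classical results suggest that the fraction is one. The bias of a coin can be identified exactly from any countable list (Cover, 1973). The conditional probabilities of any ergodic process can be estimated with average error tending to zero (Bailey, 1976; Ornstein, 1978). We show that these results do not combine. The possible answers are $1,\frac12,\frac13,\dots$ and $0$, and the geometry of the list decides which one applies. As far as we know, the question has not been considered before.

The proof rests on one relation. Suppose that $y=(1-\lambda)x+\lambda z$, where $\lambda$ is small and $z$ is an average of listed probabilities. Then Nature can use $x$ on most days and look, for as long as she likes, as though she were using $y$. Conversely, suitable empirical frequencies approach the truth in exactly this sense. The relation defines a topology on the list. In that topology, each layer of accumulation forces the machine to set aside a further share of its forecasts.

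Two consequences may be unexpected. First, with three or more outcomes, a list that has no isolated points in the usual sense can be learned perfectly. Second, with two outcomes, finding even one true probability can depend on the side from which the list accumulates. Earlier work, and the ideas borrowed from it, are discussed in Appendix B.

## 2. Notations and Definitions

Let $\mathcal X$ be a finite alphabet with at least two letters, one of them called $0$. Let $\Delta$ be the simplex of probability vectors on $\mathcal X$, with total variation distance $\|\cdot\|$. Let $\Delta^+$ be its strictly positive part.

**Definition 2.1.** Let $(X_t)_{t\in\mathbb Z}$ have stationary law $P$. The *true probability* on day $t$ is $p_t=P(X_t=\cdot\mid X_s,\ s<t)\in\Delta$. The *second-order probability* $\nu_P$ is the law of $p_0$.

**Definition 2.2.** A *menu* is a nonempty countable set $D\subset\Delta^+$, with a fixed enumeration. The class $\mathcal E(D)$ consists of the stationary ergodic laws with $\nu_P(D)=1$. Its subclass $\mathcal B(D)$ consists of the *Bernoulli* laws, that is, the stationary codings of i.i.d. processes.

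**Definition 2.3.** A *machine* computes a forecast $q_t\in\Delta$ from $X_0,\dots,X_{t-1}$, possibly with independent randomization. Put
$$W_n(x)=\tfrac1n\#\{0\le t<n:q_t=p_t=x\},\qquad W_n=\sum_{x\in D}W_n(x).$$
The *guaranteed winning rate* $v(D)$ is the supremum of those $c$ for which some machine has $\liminf_n W_n\ge c$ almost surely under every $P\in\mathcal E(D)$.

We place no limit on computing power, so the negative results apply to every algorithm.

Now we describe the geometry. For $A\subset\Delta$, let $K_A$ be its closed convex hull. For $x\in A$ and $0<\lambda\le1$, put
$$B_A(x,\lambda)=(1-\lambda)x+\lambda K_A,\qquad B(x,\lambda)=B_D(x,\lambda).$$
These compact sets contain $x$, increase with $\lambda$, and lie within distance $\lambda$ of $x$. By convexity, if $y\in D\cap B(x,\lambda)$ and $\lambda+\mu\le 1$, then
$$B(y,\mu)\subset B(x,\lambda+\mu).\tag{1}$$
They are the forward balls of the Funk metric of $K_D$ (Papadopoulos and Troyanov, 2014), with centers allowed on the boundary. At a relative interior point of $K_D$ they are ordinary neighborhoods in $K_D$. At a boundary point they can be much thinner.

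**Definition 2.4.** Put $D^{(0)}=D$. Let $D^{(j+1)}$ consist of those $x\in D^{(j)}$ such that every $B(x,\lambda)$ contains another point of $D^{(j)}$. The *rank* $r(D)$ is the least integer $j$ with $D^{(j)}=\emptyset$, and it is $\infty$ if there is none. For bounded $u:D\to[0,\infty)$, put
$$u^*(x)=\inf_{\lambda}\ \sup\{u(y):y\in D\cap B(x,\lambda),\ y\ne x\},\qquad\sup\emptyset=0.$$

Finally, "on nearly all days" means outside a set of days of density zero.

## 3. Kinds of Guarantees and Learning

### 3.1. Self-Assurance vs. True Guarantee

Kim distinguishes what a machine believes with probability one from what holds with true probability one. In our game the first kind of assurance is always available, by a Doob-type consistency argument.

**Lemma 3.1.** *For every prior on $\mathcal E(D)$, some machine has $W_n\to1$ with subjective probability one.*

Thus the difficulty lies in obtaining a guarantee under every law.

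### 3.2. What Does a Population Reveal?

Kim ties learning to the empirical distribution of a population. The following population suffices for all our remaining positive results.

**Definition 3.2.** For $t\ge1$, let $k(t)=\lfloor\frac1{10}\log_{|\mathcal X|}t\rfloor$. The *population* $S_t$ consists of the days $s\in[k(t),t)$ that are preceded by the same $k(t)$ letters as day $t$. Let $\hat p_t$ be the empirical distribution of $(X_s)_{s\in S_t}$, arbitrary if $S_t$ is empty. Day $t$ *accepts* a nonempty compact set $C\subset\Delta$ if $\operatorname{dist}(\hat p_t,C)\le t^{-1/20}$.

**Lemma 3.3.** *Let $P\in\mathcal E(D)$, and let $A\subset D$ satisfy $\nu_P(A)=1$. Almost surely, the following hold for all $x\in A$.*

*(i) For each $\lambda$, nearly all days with $p_t=x$ accept $B_A(x,\lambda)$.*

*(ii) For each compact $C$ with $x\notin C$, the days that have $p_t=x$ and accept $C$ have density zero.*

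The tolerance $t^{-1/20}$ is known to the machine, although ergodic processes admit no universal rate of estimation. All the unknown error is absorbed by $\lambda$.

Call $P$ *finitarily Markovian* if, almost surely, there is a $j$ such that $p_0$ is almost surely constant on the cylinder fixed by the observed word $X_{-j}^{-1}$. This is a natural form of direct observability, and under it Cover's rule still works.

**Corollary 3.4.** *For every menu $D$, one machine has $W_n\to1$ almost surely under every finitarily Markovian $P\in\mathcal E(D)$.*

## 4. How Often Can Machines Name the True Probabilities?

### 4.1. How Nature Conceals a Probability

**Definition 4.1.** A *rule* of order $k\ge1$ is a map $g:\mathcal X^k\to\Delta^+$. We also regard it as a function of the past, and as the random variable $g(X_{-k}^{-1})$. Its stationary Markov law is $P_g$. The *size of the step* from a rule $g$ to a rule $f$ is
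$$\sigma(g,f)=P_f(f\ne g).$$

Let $d_n(P,Q)$ be the total variation distance between the laws of $n$ consecutive letters. Let $\bar d(P,Q)$ be the infimum of $\Pr(X_0\ne Y_0)$ over stationary couplings. Then $d_n\le n\bar d$. We use the following standard facts: $\bar d$ is a complete metric on the stationary laws, the Bernoulli laws form a $\bar d$-closed set, and they are ergodic (Ornstein, 1974; Shields, 1996).

**Lemma 4.2.** *For every rule $g$, the law $P_g$ is Bernoulli, and there is $c_g\ge1$ such that, for all rules $f$ of all orders,*
$$\bar d(P_f,P_g)\le c_g\,E_{P_f}\|f-g\|\le c_g\,\sigma(g,f).$$

The next lemma is Nature's basic move. It gives a rule that usually equals $g$ but looks like $f$, even when $f$ and $g$ have no value in common.

**Lemma 4.3.** *Let $A\subset\Delta^+$ and $0<\lambda<1$. Let $g$ be an $A$-valued rule, and let $f$ be a rule with $f\in B_A(g,\lambda)$ at every past. For all $n$ and $\varepsilon>0$ there is an $A$-valued rule $g'$ with*
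$$\sigma(g,g')<\lambda+\varepsilon,\qquad d_n(P_{g'},P_f)<\varepsilon.$$

Nature can make infinitely many such moves within one process.

**Lemma 4.4.** *Let $g_1,g_2,\dots$ be $D$-valued rules. Let $n_1\le n_2\le\cdots$ be integers, with $n_i$ at least the order of $g_i$. Suppose that positive numbers $\eta_0,\eta_1,\dots$ satisfy*
$$n_i\,c_{g_i}\,\eta_i\le\eta_{i-1}/2\qquad(i\ge1)\tag{2}$$
*and $\sigma(g_i,g_{i+1})\le\eta_i$. Then $P_{g_i}$ converges in $\bar d$ to some $P\in\mathcal B(D)$. Under $P$, almost surely $p_0=g_i$ for all large $i$. Moreover, for $j\ge i\ge 1$,*
$$d_{n_i}(P_{g_i},P)\le\eta_{i-1},\qquad\sigma(g_i,g_j)\le4\eta_i,\qquad P(p_0\ne g_i)\le4\eta_i.$$

### 4.2. How Often Can a Machine Win?

For a given machine and a Borel set $C\subset\Delta$, write
$$F_n(P,C)=\frac1n\sum_{0\le t<n}P(q_t\in C).$$
Suppose that the machine must forecast $x$ often whenever $x$ is usually true. The next lemma shows that these obligations add up along each accumulation of the menu.

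**Lemma 4.5.** *Let $0<\varepsilon<1$ and $a:D\to[0,1]$. Suppose that a machine satisfies $\liminf_nF_n(P,\{x\})\ge a(x)$ whenever $x\in D$, $P\in\mathcal B(D)$ and $\nu_P(x)>1-\varepsilon$. Then there is $u:D\to[0,1]$ with $u\ge a+u^*$.*

This is the only obstruction.

**Theorem 4.6.** *For $w:D\to[0,1]$, the following are equivalent.*

*(a) Some deterministic machine has $\liminf_nW_n(x)\ge w(x)\nu_P(x)$ almost surely, for all $x\in D$ and $P\in\mathcal E(D)$.*

*(b) Some machine has $\liminf_nE_PW_n(x)\ge w(x)\nu_P(x)$ for all $x\in D$ and $P\in\mathcal B(D)$.*

*(c) There is $u:D\to[0,1]$ with $u\ge w+u^*$.*

**Theorem 4.7.** *For every menu,*
$$v(D)=\frac1{r(D)},$$
*where $1/\infty=0$, and a deterministic machine attains this rate. For every machine and every $c>1/r(D)$, some $P\in\mathcal B(D)$ has $\liminf_nE_PW_n<c$.*

In particular, no machine is right on all but finitely many days throughout $\mathcal E(D)$ unless $r(D)=1$. In the examples with two letters, we identify a probability vector with a number in $(0,1)$.

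**Corollary 4.8.**

*(i) With two letters, $r(D)$ is the ordinary Cantor–Bendixson rank of $D$ as a subspace of $\mathbb R$, with all transfinite and non-scattered cases counted as $\infty$. Every rate $1/r$ occurs. The menu $\{\frac12\}\cup\{\frac12+4^{-m}:m\ge1\}$ has rate $\frac12$, and $\mathbb Q\cap(0,1)$ has rate $0$.*

*(ii) If every point of $D$ is an extreme point of $K_D$, then $v(D)=1$.*

*(iii) With three letters, let $D$ consist of the rational vectors $p\in\Delta$ with $\sum_\alpha p(\alpha)^2=3/8$. This set is dense in a circle, and $v(D)=1$. If the single vector $(\frac45,\frac1{10},\frac1{10})$ is added to $D$, the rate becomes $0$.*

### 4.3. Can a Machine Find Even One True Probability?

Kim also considers a machine that cannot tell which forecast Nature will honor. This suggests a more modest task: to find one value that Nature uses with positive frequency.

**Definition 4.9.** A point $a\in A\subset D$ is *protected in $A$* if $D\cap B_A(a,\lambda)=\{a\}$ for some $\lambda$.

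**Theorem 4.10.** *The following are equivalent.*

*(a) Some deterministic machine has, under every $P\in\mathcal E(D)$, outputs that are almost surely eventually constant and equal to an atom of $\nu_P$.*

*(b) Some machine has $\liminf_nP(q_n\text{ is an atom of }\nu_P)>\frac12$ for every $P\in\mathcal B(D)$.*

*(c) Every nonempty $A\subset D$ has a point that is protected in $A$.*

**Corollary 4.11.** *With two letters, let $L$ and $R$ be the sets of points of $D$ at which $D$ accumulates from the left and from the right, respectively. The conditions of Theorem 4.10 hold if and only if all of the following hold:*

1. *There are no $a\in R$ and $b\in L$ with $a<b$.*
2. *$L$ contains no infinite strictly decreasing sequence.*
3. *$R$ contains no infinite strictly increasing sequence.*

For example, consider
$$D_\pm=\{\tfrac13,\tfrac23\}\cup\{\tfrac13\pm4^{-m},\ \tfrac23\mp4^{-m}:m\ge2\}.$$
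These two compact menus are homeomorphic, and both have winning rate $\frac12$. A machine can always find a true probability on $D_-$, but it cannot on $D_+$. On a well-ordered menu it can always find one, even when the rank is infinite and the guaranteed winning rate is zero.

## 5. Conclusion

For a known countable menu and a stationary ergodic Nature, the answers are as follows.

- If Nature is finitarily Markovian, a machine wins nearly every round (Corollary 3.4).
- Without that assumption, the rank decides (Theorem 4.7).
  - At rank one, a machine still wins nearly every round.
  - At finite rank $r$, it can guarantee the fraction $1/r$ and no more.
  - At infinite rank, it can guarantee no positive fraction.
- A machine can always find one true probability exactly when every nonempty part of the menu has a protected point (Theorem 4.10).

The optimal machines see the data only through the frequencies $\hat p_t$. The processes that defeat all other machines are Bernoulli, so restricting Nature to mixing processes would change none of the answers.

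Two matters are left open. Our negative results assume that no letter has probability zero. Our positive results take the menu and its geometry as given, and we have not determined which effective presentations of them make the machines Turing computable.

## References

Bailey, D. H. *Sequential Schemes for Classifying and Predicting Ergodic Processes.* Ph.D. thesis, Stanford University, 1976.

Boyle, M. and Downarowicz, T. The entropy theory of symbolic extensions. *Invent. Math.* 156:119–161, 2004.

Charikar, M., Pabbaraju, C., and Tewari, A. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

Comets, F., Fernández, R., and Ferrari, P. Processes with long memory: regenerative construction and perfect simulation. *Ann. Appl. Probab.* 12:921–943, 2002.

Cover, T. M. On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1:862–871, 1973.

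de Bruijn, N. G. A combinatorial problem. *Proc. Kon. Ned. Akad. Wetensch.* 49:758–764, 1946.

Dembo, A. and Peres, Y. A topological criterion for hypothesis testing. *Ann. Statist.* 22:106–117, 1994.

Gallo, S., Lerasle, M., and Takahashi, D. Y. Markov approximations of chains of infinite order in the $\bar d$-metric. arXiv:1107.4353, 2011.

Kim, J. Can machines learn the true probabilities? *ICML*, 2024.

Kim, J. and Kang, J. Machine learning beyond statistical consistency for hybrid AI. arXiv:2611.01914, 2026.

Kleinberg, J. and Wei, F. Validity, sparse holes, and breadth in language generation: Banach density, topology, and geometry. arXiv:2604.02385, 2026.

Leshem, A. Computability limits of sequential hypothesis testing. arXiv:2605.02501, 2026.

Morvai, G. and Weiss, B. Forward estimation for ergodic time series. *Ann. Inst. H. Poincaré Probab. Statist.* 41:859–870, 2005a.

Morvai, G. and Weiss, B. On classifying processes. *Bernoulli* 11:523–532, 2005b.

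Ornstein, D. S. *Ergodic Theory, Randomness, and Dynamical Systems.* Yale University Press, 1974.

Ornstein, D. S. Guessing the next output of a stationary process. *Israel J. Math.* 30:292–296, 1978.

Papadopoulos, A. and Troyanov, M. From Funk to Hilbert geometry. In *Handbook of Hilbert Geometry*, EMS, 2014.

Pitt, L. Probabilistic inductive inference. *J. ACM* 36:383–433, 1989.

Ryabko, D. Discrimination between B-processes is impossible. *J. Theoret. Probab.* 23:565–575, 2010.

Shields, P. C. *The Ergodic Theory of Discrete Sample Paths.* AMS, 1996.

Yao, S. Independence is not always consistently testable. arXiv:2608.07860, 2026.

## A. Proofs for Lemmas, Theorems and Corollaries

**Proof of Lemma 3.1.** Take the limiting frequency, in the infinite past, of each letter after the word $X_{-k}^{-1}$, and then let $k\to\infty$. This gives one measurable function of the past that is a version of $p_0$ under every ergodic law.

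Let $\Pi$ be the stationary mixture defined by the prior. Let $m_k(X_{-k}^{-1})$ be a most probable value of this function under $\Pi$, given $X_{-k}^{-1}$. Since $D$ is countable, Lévy's martingale theorem gives $m_k=p_0$ for all large $k$, almost surely. Put $q_t=m_t(X_0^{t-1})$. By the ergodic theorem, for every $k$,
$$E_\Pi\limsup_n(1-W_n)\le\Pi(m_j\ne p_0\text{ for some }j\ge k).$$
The right side tends to zero. *Q.E.D.*

**Proof of Lemma 3.3.** Let $\bar p_t$ be the average of $p_s$ over $s\in S_t$. Let $\lambda_t$ be the fraction of $s\in S_t$ with $p_s\ne p_t$. We prove that, almost surely, for every $\varepsilon>0$, nearly all days satisfy
$$S_t\neq\emptyset,\qquad\|\hat p_t-\bar p_t\|\le t^{-1/20},\qquad\lambda_t\le\varepsilon.\tag{3}$$

*Sampling error.* There are at most $2n^{1/10}$ words of length at most $k(n)$. Days $t$ with the same word $X_{t-k(t)}^{t-1}$ have different values of $|S_t|$. Hence at most $2n^{1/10}(n^{3/4}+1)=o(n)$ days $t\le n$ have $|S_t|<t^{3/4}$.

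For a fixed word $b$ of length $k=k(t)$ and a letter $\alpha$, the sum
$$\sum_{k\le s<t}\mathbf 1\{X_{s-k}^{s-1}=b\}\big(\mathbf 1\{X_s=\alpha\}-p_s(\alpha)\big)$$
has martingale differences bounded by one. By Azuma's inequality, it exceeds $t^{2/3}$ in absolute value with probability at most $2e^{-t^{1/3}/2}$. Take a union bound over $b$ and $\alpha$ and apply the Borel–Cantelli lemma. For all large $t$ with $|S_t|\ge t^{3/4}$, we get $\|\hat p_t-\bar p_t\|\le|\mathcal X|t^{-1/12}\le t^{-1/20}$.

*Purity of the population.* Since $p_0$ takes countably many values, there is a function $h$ of finitely many past letters, say $j$, with $P(p_0\ne h)<\varepsilon^2$. Call day $s$ *bad* if $p_s\ne h(X_{s-j}^{s-1})$. For large $n$, at most $\varepsilon^2n$ days in $[0,n]$ are bad. Call day $t$ *impure* if more than $\varepsilon|S_t|$ members of $S_t$ are bad. If $k(t)\ge j$ and $t$ is neither bad nor impure, then $\lambda_t\le\varepsilon$.

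Fix a length $k$. For a word $b$ of that length, let $N_b$ count the bad days in $[k,n]$ preceded by $b$. An impure day $t\le n$ with $k(t)=k$ and preceding word $b$ has $1\le|S_t|<N_b/\varepsilon$. So there are at most $N_b/\varepsilon$ such days, and at most $\varepsilon n$ after summing over $b$.

The function $k(t)$ takes at most two values on $(n/2,n]$. Summing over dyadic intervals, the impure days have upper density at most $4\varepsilon$. Thus $\{t:\lambda_t>\varepsilon\}$ has upper density at most $4\varepsilon+\varepsilon^2$. This set grows as $\varepsilon$ decreases, so its density is zero. This proves (3).

If $p_t=x$ and (3) holds, then $\bar p_t\in B_A(x,\varepsilon)$. Taking $\varepsilon=\lambda$ gives (i). Also $\|\hat p_t-x\|\le\varepsilon+t^{-1/20}$, and taking $\varepsilon<\operatorname{dist}(x,C)$ gives (ii). *Q.E.D.*

**Proof of Corollary 3.4.** Forecast the first $x\in D$ for which day $t$ accepts $\{x\}$, and forecast arbitrarily if there is none. If $k(t)\ge j$ and the last $j$ letters determine $p_t$, then $p_s=p_t$ throughout $S_t$. The density of such days tends to one as $j\to\infty$. So by (3), nearly all days accept $\{p_t\}$. By Lemma 3.3(ii), nearly all days with $p_t=x$ accept none of the finitely many singletons that precede $x$. Hence $W_n(x)\to\nu_P(x)$ for each $x$, and $W_n\to1$. *Q.E.D.*

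**Proof of Lemma 4.2.** Let $V_t$ be i.i.d. uniform on $[0,1)$. For $p\in\Delta$, cut $[0,1)$ into intervals of lengths $p(\alpha)$, in a fixed order that begins with the letter $0$. Let $\phi(p,v)$ be the letter whose interval contains $v$. Comparing endpoints gives
$$\Pr\big(\phi(p,V_0)\ne\phi(p',V_0)\big)\le|\mathcal X|\,\|p-p'\|.$$

Let $g$ have order $k$ and all entries at least $\kappa>0$. A *reset* is a block of $k$ consecutive times with $V_t<\kappa$. In the recursion $Y_t=\phi(g(Y_{<t}),V_t)$, a reset writes $0^k$ whatever came before. Resets occur arbitrarily far in the past. So the recursion has a unique solution, with $Y_t$ a stationary function of $(V_s)_{s\le t}$. Its law is $P_g$, which is therefore Bernoulli.

Generate $X\sim P_f$ from the same $V$. Call $t$ a *fault* if $X_t\ne\phi(g(X_{<t}),V_t)$. This event has probability at most $|\mathcal X|E_{P_f}\|f-g\|$ and depends only on $(V_s)_{s\le t}$.

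Consider the last reset contained in the negative times. If there is no fault from its beginning through time $0$, then $X_0=Y_0$. So $X_0\ne Y_0$ requires a fault at some time $-j\le0$ with no reset contained in $(-j,0)$. These two events are independent. The probability of the second decreases exponentially in $j$, at a rate depending only on $g$. Summing over $j$ gives the first inequality. The second holds because $\|f-g\|\le1$. *Q.E.D.*

**Proof of Lemma 4.3.** Give $f$ and $g$ a common order $k$, and write $f=(1-\lambda)g+\lambda z$ with $z$ taking values in $K_A$. For large $J$, choose $A$-valued rules $h_1,\dots,h_J$ of order $k$ as follows. All but $\lfloor\lambda J\rfloor$ of them equal $g$. The others are chosen word by word so that their average is close to $z$. Then $\bar h=J^{-1}\sum_jh_j$ is uniformly as close to $f$ as we wish. By Lemma 4.2 we may assume that
$$d_n(P_{\bar h},P_f)<\varepsilon/2.$$
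It remains to imitate a random choice of $j$ by a function of the observed past.

Let $\kappa>0$ be the smallest entry of any $h_j$, and define resets using $k$ and $\kappa$. Choose $b$ so that $b$ consecutive times contain no reset with probability less than $\varepsilon/4$. Put $\ell=b+n$ and $Q=J^\ell$. Let $(e_i)_{i\in\mathbb Z}$ be a de Bruijn sequence. That is, it has period $Q$, and each word in $\{1,\dots,J\}^\ell$ starts exactly once per period (de Bruijn, 1946).

For integers $M$ and $T$ to be chosen, call day $t$ *marked* if $X_{t-M}^{t-1}=0^M$. Let $\tau_t$ be the time elapsed since the last marked day $s\le t$, truncated at $T$. Define
$$g'(X_{<t})=h_{e_{\tau_t}}(X_{<t}).$$
This is an $A$-valued rule. Generate $X\sim P_{g'}$ from $V$ as in the preceding proof.

Put $H=Q+\ell$. Let $G$ be the event that $\tau_0<T-H$ and that no day in $[1,H]$ is marked. Every letter has conditional probability between $\kappa$ and $1-\kappa$, whatever $M$ and $T$ are. Hence
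$$\Pr(G^c)\le H(1-\kappa)^M+(1-\kappa^M)^{\lfloor(T-H)/M\rfloor}.$$
Choose $M$, and then $T$, so that this is less than $\varepsilon/4$. On $G$ we have $\tau_t=\tau_0+t$ for $0\le t\le H$.

Let $S$ be independent and uniform on $\{0,\dots,Q-1\}$. Put $U_i=e_{\tau_0+S+i}$ for $0\le i<\ell$. Given $\tau_0$, the word $U$ is uniform. Since $\tau_0$ depends only on $(V_s)_{s<0}$, the variables $(V_{S+i})_{0\le i<\ell}$ are i.i.d. uniform given $(\tau_0,S)$. They are therefore independent of $U$.

Starting from an independent past with law $P_{\bar h}$, define
$$Y_i=\phi(h_{U_i}(Y_{<i}),V_{S+i}),\qquad0\le i<\ell.$$
Then $Y$ is a segment of the stationary chain $P_{\bar h}$. If $G$ occurs and $[S,S+b)$ contains a reset, then $Y_i=X_{S+i}$ for $b\le i<\ell$. By stationarity, these $n$ letters of $X$ have the block law of $P_{g'}$. Thus $d_n(P_{g'},P_{\bar h})<\varepsilon/2$, which gives the second assertion.

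Evaluating $g'$ at day $S$ gives the first:
$$\sigma(g,g')\le\Pr(G^c)+\Pr(h_{U_0}\text{ is not one of the copies of }g)<\varepsilon+\lambda.$$
*Q.E.D.*

**Proof of Lemma 4.4.** Write $P_i=P_{g_i}$. By (2), $\eta_j\le\eta_{j-1}/2$. By Lemma 4.2 and (2), $\bar d(P_j,P_{j+1})\le\eta_{j-1}/(2n_j)$. So the sequence converges to a Bernoulli law $P=P_\infty$, and
$$d_{n_i}(P_i,P_m)\le n_i\sum_{j\ge i}\frac{\eta_{j-1}}{2n_j}\le\eta_{i-1}\qquad(i\le m\le\infty).$$
The event $\{g_{j+1}\ne g_j\}$ depends on $n_{j+1}$ consecutive letters. Hence $P_m(g_{j+1}\ne g_j)\le2\eta_j$ for $j<m\le\infty$. Summing gives $P_m(g_m\ne g_i)\le4\eta_i$ for finite $m\ge i$.

Under $P$, the Borel–Cantelli lemma shows that the values $g_j$ are eventually equal to some $g_\infty\in D$. The same sum gives $P(g_\infty\ne g_i)\le4\eta_i$.

For a cylinder $C$ in the past, a letter $\alpha$, and finite $m\ge i$,
$$\big|P_m(C\cap\{X_0=\alpha\})-E_{P_m}[\mathbf 1_C\,g_i(\alpha)]\big|\le4\eta_i.$$
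Let $m\to\infty$ and then $i\to\infty$. This shows that $p_0=g_\infty$ under $P$. *Q.E.D.*

**Proof of Lemma 4.5.** All rules in this proof are $D$-valued. We repeatedly use $|F_n(P,C)-F_n(P',C)|\le d_n(P,P')$.

Let $\mathcal R_x$ be the set of rules with $P_g(g=x)>1-\varepsilon$. It contains the constant rule $x$. If $g\in\mathcal R_x$ has order $k$, then Lemma 4.2 gives
$$P_{g'}(g'=x)\ge P_g(g=x)-(kc_g+1)\,\sigma(g,g').$$
So every sufficiently small step from $g$ stays in $\mathcal R_x$. Define $u:D\to[0,1]$ by
$$u(x)=\inf_{g\in\mathcal R_x}\ \inf_{0<\eta<1}\ \inf_{N\ge1}\ \sup\big\{F_n(P_{g'},B(x,\eta)):n\ge N,\ \sigma(g,g')<\eta\big\}.$$

*Step 1: Nature can draw forecasts away from $x$ and then return.* We claim that for all $g\in\mathcal R_x$, $0<\eta<1$ and $N$, there are $g'$ and $n\ge N$ with
$$\sigma(g,g')<\eta,\qquad F_n\big(P_{g'},B(x,\eta)\setminus\{x\}\big)>u^*(x)-\eta.\tag{4}$$
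If $u^*(x)=0$, take $g'=g$. Otherwise, let $k$ be the order of $g$. Choose $0<\lambda<\eta/4$ with $P_g(g=x)-kc_g\lambda>1-\varepsilon$. Choose $y\in D\cap B(x,\lambda)$ with $y\ne x$ and $u(y)>u^*(x)-\eta/4$.

Let $f_1$ be $g$ with the value $x$ replaced by $y$. Since $\|f_1-g\|\le\lambda$, Lemma 4.2 gives $f_1\in\mathcal R_y$. Take $0<\mu<\min(\eta/4,\|x-y\|)$. By (1), $B(y,\mu)\subset B(x,\eta)\setminus\{x\}$. The definition of $u(y)$ provides $f_2$ and $n\ge N$ with
$$\sigma(f_1,f_2)<\mu,\qquad F_n(P_{f_2},B(y,\mu))>u^*(x)-\eta/2.$$

Let $\tilde g$ equal $g$ where $f_2=f_1$, and let it equal $f_2$ elsewhere. Then $f_2\in B(\tilde g,\lambda)$ at every past. Apply Lemma 4.3 to $\tilde g$ and $f_2$, with tolerance $\eta/4$ and a block length at least $n$ and at least the orders of $f_1$ and $f_2$. The resulting rule $g'$ satisfies the second inequality in (4). It also satisfies
$$\sigma(g,g')\le\sigma(\tilde g,g')+P_{g'}(f_1\ne f_2)<(\lambda+\eta/4)+(\mu+\eta/4)<\eta.$$

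*Step 2: Repeating this adds the obligation $a(x)$.* Fix $g\in\mathcal R_x$, $\eta$ and $N$. Choose $0<\eta_0<\eta/2$ with $P_g(g=x)-3\eta_0>1-\varepsilon$. Put $g_1=g$, and let $n_1$ be its order.

Given $g_i\in\mathcal R_x$ and $n_i$, choose $\eta_i$ to satisfy (2), and so small that all steps of size less than $\eta_i$ from $g_i$ stay in $\mathcal R_x$. Step 1 gives $g_{i+1}$ and $m_{i+1}\ge N+i$ with
$$\sigma(g_i,g_{i+1})<\eta_i,\qquad F_{m_{i+1}}\big(P_{g_{i+1}},B(x,\eta)\setminus\{x\}\big)>u^*(x)-\eta_i.$$
Let $n_{i+1}$ be the maximum of $n_i$, $m_{i+1}$ and the order of $g_{i+1}$.

The limit $P\in\mathcal B(D)$ given by Lemma 4.4 satisfies
$$\nu_P(x)\ge P_g(g=x)-\eta_0-4\eta_1>1-\varepsilon,$$
$$F_{m_{i+1}}\big(P,B(x,\eta)\setminus\{x\}\big)>u^*(x)-2\eta_i.$$
The hypothesis on the machine therefore gives
$$\liminf_iF_{m_i}(P,B(x,\eta))\ge u^*(x)+a(x).$$

For each fixed $i$, we have $F_{m_i}(P_{g_j},B(x,\eta))\to F_{m_i}(P,B(x,\eta))$ as $j\to\infty$. Also $\sigma(g,g_j)\le4\eta_1<\eta$ for all $j$. So the supremum in the definition of $u(x)$ is at least $u^*(x)+a(x)$. Since $g$, $\eta$ and $N$ were arbitrary, $u(x)\ge u^*(x)+a(x)$. *Q.E.D.*

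**Proof of Theorem 4.6.** Fatou's lemma shows that (a) implies (b).

Assume (b). Since $F_n(P,\{x\})\ge E_PW_n(x)$, Lemma 4.5 applies with $a=(1-\varepsilon)w$ for each $\varepsilon\in(0,1)$. Divide the resulting function by $1-\varepsilon$. This gives $u_\varepsilon\le1/(1-\varepsilon)$ with $u_\varepsilon\ge w+u_\varepsilon^*$. Put $u=\inf_\varepsilon u_\varepsilon$. Then $0\le u\le1$, and $u_\varepsilon\ge w+u^*$ for every $\varepsilon$. This proves (c).

Assume (c). For $0\le\theta<1$, put
$$D_\theta=\{x\in D:u^*(x)<\theta\le u(x)\}.$$
For $x\in D_\theta$, let $m$ be the least positive integer such that $u(y)<\theta$ for all $y\in D\cap B(x,1/m)$ other than $x$. Put $C_{x,\theta}=B(x,1/m)$.

Let $\theta_t$ be the fractional part of $\sqrt t$. On day $t$, the machine forecasts the first $x\in D_{\theta_t}$ for which $C_{x,\theta_t}$ is accepted. If there is none, it forecasts arbitrarily.

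Fix $x\in D$ and a positive integer $M$. Let $u_M$ be the supremum of $u$ on $D\cap B(x,1/M)\setminus\{x\}$, and let $I=(u_M,u(x)]$. Consider the days with $p_t=x$ and $\theta_t\in I$. On these days $x\in D_{\theta_t}$ and $C_{x,\theta_t}\supset B(x,1/M)$. By Lemma 3.3(i), nearly all of them accept $C_{x,\theta_t}$.

Now let $y$ precede $x$ in the enumeration. If $y\in D_{\theta_t}$ on such a day, then $x\notin C_{y,\theta_t}$, because $u(x)\ge\theta_t$. So $C_{y,\theta_t}$ lies in the largest of the sets $B(y,1/m)$ that omits $x$. That set does not depend on $t$. By Lemma 3.3(ii), the days under consideration that accept it have density zero. Only finitely many $y$ precede $x$, so the machine wins on nearly all days with $p_t=x$ and $\theta_t\in I$.

These days have density $|I|\,\nu_P(x)$. To see this, put $c_t=\mathbf 1\{\theta_t\in I\}$. This sequence has Cesàro mean $|I|$ and changes value $O(\sqrt n)$ times before day $n$. Put $\xi_t=\mathbf 1\{p_t=x\}-\nu_P(x)$ and $\bar\xi_t=\ell^{-1}\sum_{0\le i<\ell}\xi_{t+i}$. For fixed $\ell$, replacing $\xi_t$ by $\bar\xi_t$ changes $n^{-1}\sum_{t<n}c_t\xi_t$ by $o(1)$. The ergodic theorem then gives, almost surely,
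$$\limsup_n\Big|\frac1n\sum_{t<n}c_t\xi_t\Big|\le E_P|\bar\xi_0|.$$
The right side tends to zero as $\ell\to\infty$, which proves the claim about the density.

Hence $\liminf_nW_n(x)\ge(u(x)-u_M)\,\nu_P(x)$. As $M\to\infty$, the first factor tends to $u(x)-u^*(x)\ge w(x)$. This proves (a). *Q.E.D.*

**Proof of Theorem 4.7.** Suppose that $r=r(D)$ is finite. Put $u=(j+1)/r$ on $D^{(j)}\setminus D^{(j+1)}$. Each point of that set has a ball containing no other point of $D^{(j)}$, so $u^*\le j/r$ there. Thus $u\ge1/r+u^*$. Theorem 4.6 and Fatou's lemma give a deterministic machine with
$$\liminf_nW_n\ge\sum_x\nu_P(x)/r=1/r.$$
For infinite rank, the rate $0$ is attained trivially.

Conversely, suppose that a machine has $\liminf_nE_PW_n\ge c>0$ throughout $\mathcal B(D)$. Let $0<\varepsilon<c$. If $\nu_P(x)>1-\varepsilon$, then $F_n(P,\{x\})\ge E_PW_n-\varepsilon$. Lemma 4.5 gives $u:D\to[0,1]$ with $u\ge c-\varepsilon+u^*$.

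By induction, $u\ge(j+1)(c-\varepsilon)$ on $D^{(j)}$. Letting $\varepsilon\to0$ shows that $c\le1/(j+1)$ whenever $D^{(j)}$ is nonempty. Hence $c\le1/r(D)$. By Fatou's lemma, the same bound applies to almost sure guarantees. *Q.E.D.*

**Proof of Corollary 4.8.** (i) Here $K_D$ is an interval, and the sets $B(x,\lambda)$ form an ordinary neighborhood base at $x$ in $K_D$. The menu
$$\Big\{\tfrac12+\sum_{m\in F}4^{-m}:F\subset\{1,2,\dots\},\ |F|<r\Big\}$$
has rank $r$, because each derivative removes the sets $F$ of largest size. The rationals have no isolated point.

(ii) For $\lambda<1$, no point of $B(x,\lambda)$ other than $x$ is extreme in $K_D$. So $D^{(1)}$ is empty.

(iii) The circle lies in $\Delta^+$, since vectors with a zero entry have $\sum_\alpha p(\alpha)^2\ge\frac12$. It contains the rational point $(\frac12,\frac14,\frac14)$. Intersecting it with rational lines through that point shows that its rational points are dense. Part (ii) gives $v(D)=1$.

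The added vector lies outside the disc. So the open arc facing it lies in the relative interior of the new convex hull. At the points of this arc, the balls are ordinary neighborhoods. The rational points of the arc therefore survive every derivative, and the rank is infinite. *Q.E.D.*

**Proof of Theorem 4.10.** Clearly (a) implies (b).

*(c) implies (a).* Starting with $A_0=D$, remove a protected point $a_\xi$ of $A_\xi$ to obtain $A_{\xi+1}$, and take intersections at limit ordinals. This exhausts $D$. For $a=a_\xi$, choose a set $C_a=B_{A_\xi}(a,\lambda)$ with $D\cap C_a=\{a\}$.

Fix $P\in\mathcal E(D)$. By Lemma 3.3(ii), for each $b\in D$, the days that accept $C_b$ and have $p_t\ne b$ have density zero. Here we use that the days whose true probability lies outside a large finite subset of $D$ have small density. So the days accepting $C_b$ have upper density at most $\nu_P(b)$.

Let $a=a_\xi$ be the atom of $\nu_P$ with least index. Then $\nu_P(A_\xi)=1$. By Lemma 3.3(i), the days accepting $C_a$ have density $\nu_P(a)>0$.

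List the pairs $(b,m)\in D\times\{1,2,\dots\}$ so that each occurs infinitely often. On day $n$, the machine outputs the first entry $b$ of its current pair $(b,m)$. It then moves to the next pair if fewer than $n/m$ of the days $1,\dots,n$ have accepted $C_b$.

A pair $(a,m)$ with $1/m<\nu_P(a)$ passes this test on all late days. So the machine eventually stops moving. If it stops at $(b,m)$, then $\nu_P(b)\ge1/m$.

*(b) implies (c).* Suppose that a machine satisfies (b), and that a nonempty $A\subset D$ has no protected point.

First, if $Z$ is a finite set of non-extreme points of $K_A$, then $K_{A\setminus Z}=K_A$. Indeed, the extreme points of $K_A$ lie in $\overline A\setminus Z\subset\overline{A\setminus Z}$, and $K_A$ is their convex hull.

We construct increasing finite sets $Z_i$ of non-extreme points of $K_A$, together with $(A\setminus Z_i)$-valued rules $g_i$. Begin with $Z_1=\emptyset$, a constant rule $g_1$, and $n_1=\eta_0=1$.

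Given $g_i$ and $n_i$, choose $\eta_i$ to satisfy (2). For each value $a$ of $g_i$, choose $a'\in D\cap B_A(a,\eta_i/2)$ that is not a value of $g_i$. This is possible because $a$ is not protected and the balls shrink to $a$. The point $a'$ is not extreme in $K_A$. Add all these points to $Z_i$ to form $Z_{i+1}$. Let $f$ be $g_i$ with each $a$ replaced by $a'$.

Then $P_f\in\mathcal B(D)$, and all atoms of $\nu_{P_f}$ lie in $Z_{i+1}$. By (b), there is $m_{i+1}\ge i$ with
$$P_f(q_{m_{i+1}}\in Z_{i+1})>\tfrac12.$$
The set $A\setminus Z_{i+1}$ contains the values of $g_i$ and has closed convex hull $K_A$. Apply Lemma 4.3 to this set, with $\lambda=\eta_i/2$ and a sufficiently small tolerance. We obtain an $(A\setminus Z_{i+1})$-valued rule $g_{i+1}$ with
$$\sigma(g_i,g_{i+1})\le\eta_i,\qquad P_{g_{i+1}}(q_{m_{i+1}}\in Z_{i+1})>\tfrac12.$$
Let $n_{i+1}$ be the maximum of $n_i$, $m_{i+1}$ and the order of $g_{i+1}$.

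Let $P\in\mathcal B(D)$ be the limit given by Lemma 4.4. Almost surely $p_0=g_j$ for all large $j$, so $\nu_P(Z_{i+1})=0$ for every $i$. Yet $P(q_{m_{i+1}}\in Z_{i+1})>\frac12-\eta_i$. Since $m_i\to\infty$ and $\eta_i\to0$, this contradicts (b). *Q.E.D.*

**Proof of Corollary 4.11.** A point $a\in A$ is unprotected exactly when one of the following holds: $a\in R$ and $A$ has a larger point, or $a\in L$ and $A$ has a smaller point. So a pair violating condition 1, or a sequence violating condition 2 or 3, is a set with no protected point.

Conversely, assume condition 1, and let $A$ be nonempty with no protected point. Suppose that $a\in A\cap R$ and that $b\in A$ is larger. By condition 1, $b\notin L$. Since $b$ is unprotected, $b\in R$ and $A$ has a still larger point. Continuing in this way violates condition 3. The symmetric case violates condition 2. *Q.E.D.*

## B. Some Literature on Exact and Approximate Learning

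**The game.** The exact-match payoff, the countable second-order probability, self-assurance and the question of which forecast Nature honors all come from Kim (2024). That line of work continues in Kim and Kang (2026). Kim's Success Criterion asks for correctness on all but finitely many days, whereas we measure frequencies.

We use none of the theorems of those papers. In particular, we do not argue through calibration, which does not imply winning. For the symmetric two-state chain with transition probabilities $\frac13$ and $\frac23$, the constant forecast $\frac12$ is almost surely calibrated and never wins.

**Exact identification.** The device of choosing the first listed candidate that fits the data is due to Cover (1973). Dembo and Peres (1994) give topological criteria for testing with finitely many errors from independent samples. Leshem (2026) makes Cover's procedure computable and extends it to dependent observations with linear variance growth. These results concern a fixed parameter or hypothesis, and they use known rates of convergence. Here the target changes daily and no rate is available. Corollary 3.4 is an adaptation of Cover's rule.

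**Ergodic prediction.** Estimation with vanishing average error goes back to Bailey (1976) and Ornstein (1978). Morvai and Weiss (2005a) obtain it from frequencies of growing contexts, as we do. What Lemma 3.3 adds is the shape of the error: a known tolerance around a shrinking copy of the convex hull.

Defeating a procedure by a limit of ever finer modifications is Bailey's method. It is also used by Morvai and Weiss (2005b), Ryabko (2010) and Yao (2026). Our Lemma 4.3 makes such modifications while keeping every true probability on a prescribed menu. Lemma 4.2 is a standard regeneration coupling, of the kind found in Comets et al. (2002) and Gallo et al. (2011).

**Ranks and reciprocals.** Thresholds of the form $1/r$ occur in probabilistic and team inference (Pitt, 1989). Layered characterizations and nested diagonal arguments occur in list identification of languages (Charikar et al., 2025). Kleinberg and Wei (2026) use Cantor–Bendixson rank in language generation. The inequality $u\ge w+u^*$ is modeled on the superenvelopes of Boyle and Downarowicz (2004). We know of no earlier determination of the exact winning rate for conditional probabilities, of its dependence on the Funk topology, or of the criterion in Theorem 4.10.
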